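# THE HIGHEST ORDER OF A CLOSED-FORM INTERVAL EXTENSION AND THE CLUSTER PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interval extensions in closed form. These are computed in exact real arithmetic, from derivative values in the box and a bound on the derivatives, by a bounded number of arithmetic operations, comparisons, radicals and elementary functions (sine and cosine on a bounded range). The constant in the order estimate may depend on the objective. We determine the highest possible order in every dimension $n$. For $C^\infty$ objectives it is 6, 4, 3 for $n=1$, $n=2$, $n\ge3$. Analyticity gains exactly one dimension: every order is attainable for $n=1$, even without radicals, and the highest order is 6, 4, 3 for $n=2$, $n=3$, $n\ge4$. Beyond the analytic limits, algebraic programs with rational constants need on the order of $\log\log(1/\epsilon)$ operations on some boxes of width $\epsilon$, and this many suffice. Nevertheless, in every dimension a closed-form extension removes the cluster at isolated interior minimizers of any prescribed finite growth order, when the minimum value is used in the midpoint test.

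*Key words and phrases.* order of an interval extension, cluster problem, global optimization, range enclosure, Galois theory, transseries.

## 1. Introduction and Basic Concepts

We start from the problem

$$\text{minimize } f(x)\quad\text{over } x\in\mathbf X, \tag{1}$$

where $\mathbf X\subset\mathbb R^n$ is a box with nonempty interior. We write $f^*$ for the minimum and $\mathcal X^*$ for the set where it is attained.

A branch and bound method discards a box when a lower bound for $f$ on it exceeds the best known value of $f$. This is the *midpoint test*. Kearfott and Du [10] showed that the number of boxes which survive near a minimizer is governed by the order of the interval extension; see also [7] and [18]. For flat minimizers they advised raising the order. They mentioned extensions of order up to 7 in one variable, and warned that high orders may be harder to reach in several. Here we determine how far the order can be raised.

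Boxes are printed in boldface. The width $w(\mathbf Y)$ is the length of the longest side of $\mathbf Y$, and distances are taken in the maximum norm. *Smooth* and *analytic* mean $C^\infty$ and real analytic on a neighborhood of $\mathbf X$.

**Inclusion functions.**

An interval extension assigns to each box $\mathbf Y\subset\mathbf X$ an interval $\mathbf F(\mathbf Y)$ containing the range $f(\mathbf Y)$. As in [10], it has *order* $\alpha$ if

$$w(\mathbf F(\mathbf Y))-w(f(\mathbf Y))\le K\,w(\mathbf Y)^\alpha \tag{2}$$

with $K$ independent of $\mathbf Y$.

Centered forms have order 2. Hertling [8], answering a question of Alefeld, proved that formulas evaluated with the four interval operations cannot in general do better. Cornelius and Lohner [4] obtained order $d+1$ from the exact range of an approximating polynomial of degree $d$. Their method is developed further in [9] and, for two variables, in [19]; see also [14]. The classical root formulas carry it to order 6 in one variable, 4 in two, and 3 in general. The NP-hardness result of [11] concerns growing dimension and gives no limit for fixed $n$.

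Galois theory is a known tool against formulas for *exact* optima [1]. An interval extension need not be exact, however, and we shall see that for analytic objectives the three orders just quoted can be improved when $n\le3$.

**Closed-form extensions.**

A *program* is a finite tree of instructions on exact real numbers, with finitely many arbitrary real constants. Each instruction performs one operation or branches on a sign. We consider four increasing sets of operations, and attach a number $D$ to each.

- *Rational* ($D=1$): $+,-,\times,/$.
- *Quadratic* ($D=2$): also square roots of nonnegative numbers.
- *Radical* ($D=4$): also real and imaginary parts of principal complex roots of any index.
- *Elementary* ($D=4$): also $\exp$, $\log$, $\arctan$, and $\sin$, $\cos$ on $[-\pi,\pi]$.

A *closed-form extension* is a program together with an integer $N$. Its inputs are the endpoints of $\mathbf Y$ and a bound $M$ for the absolute values on $\mathbf X$ of the partial derivatives of $f$ of order at most $N$. It may ask for the value of any of these derivatives at any computed point of $\mathbf Y$. It has *order $\alpha$ for a class of objectives* if, for every $f$ in the class and every valid $M$, it returns enclosures satisfying (2). The constant $K$ may depend on $f$ and $M$, but the program may not.

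Theorem 1 below gives the highest orders, shown in Table 1. The entry $\infty$ means that every finite order is attainable.

| objectives | operations | $n=1$ | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|---|---|
| smooth | rational | 3 | 3 | 3 | 3 |
| smooth | quadratic | 4 | 3 | 3 | 3 |
| smooth | radical or elementary | 6 | 4 | 3 | 3 |
| analytic | rational | $\infty$ | 3 | 3 | 3 |
| analytic | quadratic | $\infty$ | 4 | 3 | 3 |
| analytic | radical or elementary | $\infty$ | 6 | 4 | 3 |

Table 1.

**The basic algorithm.**

All our constructions guess the minimum and then check the guess. We describe only the lower endpoint; the upper one comes from $-f$. The parameters are an integer $\alpha$ with $3\le\alpha\le N$ and a rule for forming a list of bounded length.

**Algorithm 1.**

0. *Input $\mathbf Y$ and $M$.*
1. *Let $c$ be the midpoint of $\mathbf Y$, and set $\epsilon:=w(\mathbf Y)$ and $R:=(M+1)(n\epsilon)^\alpha$.*
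2. *Form the Taylor polynomial $T$ of $f$ at $c$, of degree $\alpha-1$.*
3. *Set $y:=f(c)-nM\epsilon$, and form a list $V$ of real candidates.*
4. *For each $v\in V$: if $T\ge v-2R$ on all of $\mathbf Y$, set $y:=\max(y,v-3R)$.*
5. *Return $y$.*

By Tarski's quantifier elimination [2], the condition in step 4 is a fixed Boolean combination of polynomial inequalities in the data. A rational program therefore decides it.

Put $m=\min_{\mathbf Y}f$. Since $|f-T|\le R/2$ on $\mathbf Y$, we have, whatever the list,

$$m-nM\epsilon\le y\le m,\qquad\text{and}\qquad y\ge v-3R\ \text{ for each } v\in V \text{ with } v\le m+R. \tag{3}$$

Thus the algorithm has order $\alpha$ provided that

$$\text{for all sufficiently small boxes, some } v\in V \text{ satisfies } |v-m|\le R. \tag{4}$$

The first inequality in (3) takes care of the remaining boxes.

## 2. The order barrier in a simple case

Consider

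$$f(x,s)=x^3-6s^2x\qquad\text{on}\qquad \mathbf Y_\epsilon=[\epsilon,2\epsilon]\times[0,\epsilon].$$

The minimum is $-4\sqrt2\,\epsilon^3$, attained at $(\sqrt2\,\epsilon,\epsilon)$. Run a rational program with rational constants and an integer $M$. For small $\epsilon$ it follows one path, and its lower bound is a rational function of $\epsilon$ with rational coefficients. After division by $\epsilon^3$, this cannot tend to $-4\sqrt2$. Hence the order is at most 3.

The trouble lies on the side $s=\epsilon$, where the cubic $x^3-6\epsilon^2x$ has two critical points which merge as $\epsilon\to0$. A fixed nonconstant analytic function of one variable cannot behave in this way. It has finitely many critical points, and the midpoint of a short interval around one of them is already a good starting value for a Newton-like correction. This suggests that, for analytic $f$, only the $(n-1)$-dimensional faces of a box should matter.

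## 3. Analysis of the attainable order

**Candidates for the minimum.**

The first lemma is a standard consequence of elimination theory.

**Lemma 1.** *Fix $n\ge0$ and $d\ge2$. Let the inputs be a box $\mathbf Y\subset\mathbb R^n$ and the coefficients of a real polynomial $p$ of degree at most $d$.*

(i) *A rational program computes finitely many monic polynomials, each of degree at most $(d-1)^n$, one of which has $\min_{\mathbf Y}p$ as a root.*

(ii) *If $(d-1)^n\le D$, a program with the corresponding operations computes $\min_{\mathbf Y}p$.*

*Proof.* The minimum is a critical value of a polynomial $p_1$ obtained from $p$ by fixing some, possibly none or all, of the variables at endpoints. By Bézout's inequality, the complex critical set of $p_1$ has at most $(d-1)^n$ irreducible components, and $p_1$ is constant on each. So the set $W$ of its complex critical values has at most $(d-1)^n$ elements.

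The degree and coefficients of $\prod_{v\in W}(t-v)$ are first-order definable in the field $\mathbb C$ from the coefficients of $p_1$. Such functions are piecewise rational, on finitely many pieces given by polynomial equations and inequations [13, §3.2]. This proves (i).

For (ii), solve these equations by the classical formulas. The minimum is the largest real root $v$ such that $p\ge v$ on $\mathbf Y$, and this condition is decided as in step 4. □

The next lemma approximates a critical *value* to any order. The critical point may be arbitrarily degenerate and need not be isolated. The choice of a maximal minor is borrowed from deflation methods for singular equations [12]. We do not try to locate the point itself, and for that reason the number of steps is independent of its multiplicity.

By a *differential formula* we mean a quotient of two polynomials, with rational coefficients, in finitely many of the partial derivatives $\partial^\gamma f(x)$.

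**Lemma 2.** *For each $n\ge1$ and $r\ge2$ there is a finite set $\Phi_r$ of differential formulas with the following property. If $f$ is $C^\infty$ near $z$ and $\nabla f(z)=0$, then some $G\in\Phi_r$ has nonzero denominator at $z$ and satisfies*

$$G(x)=f(z)+O(|x-z|^r)\qquad(x\to z). \tag{5}$$

*Proof.* Take $\Phi_2=\{f\}$. Given $G\in\Phi_r$, let $b$ be the vector of its partial derivatives of order $r-1$, and let $J$ be the Jacobian matrix of $b$. Consider each square submatrix $J_{\Gamma I}$, with rows $\Gamma$ and columns $I$, whose determinant is not the zero formula. Define

$$\delta_I=J_{\Gamma I}^{-1}b_\Gamma,\qquad \delta_i=0\ \ (i\notin I),\qquad
G^+=G-\sum_{|\gamma|=r}\frac{\partial^\gamma G}{\gamma!}\,\delta^\gamma. \tag{6}$$

The empty submatrix is allowed and gives $G^+=G$. Let $\Phi_{r+1}$ consist of all these formulas. It is finite and does not depend on $f$.

Suppose that $G$ satisfies (5). Then

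$$G(x)=f(z)+P(x-z)+O(|x-z|^{r+1}),$$

where $P$ is a form of degree $r$, possibly zero. Since $r-1\ge1$, we have $b(z)=0$. Choose $\Gamma$ and $I$ so that $J_{\Gamma I}(z)$ is nonsingular of size $\operatorname{rank}J(z)$. Then $G^+$ has nonzero denominator at $z$, and

$$\delta(x)=\Pi(x-z)+O(|x-z|^2).$$

Here $\Pi$ is the linear map with $(\Pi v)_I=J_{\Gamma I}(z)^{-1}J_\Gamma(z)v$ and all other coordinates zero.

By construction $J_\Gamma(z)(v-\Pi v)=0$. The rows $\Gamma$ span the row space of $J(z)$, so $v-\Pi v\in\ker J(z)$. If $e\in\ker J(z)$, the derivative of $P$ in the direction $e$ is a form of degree $r-1$ whose derivatives of order $r-1$ all vanish. It is therefore zero. Hence $P(\Pi v)=P(v)$ for all $v$.

The sum in (6) is $P(\Pi(x-z))+O(|x-z|^{r+1})$. It cancels $P(x-z)$, and $G^+$ satisfies (5) with $r+1$ in place of $r$. □

**A general obstruction.**

We now show that a program cannot reach new numbers by passing to a limit. The principle is familiar from the computation of limits of exp-log functions [16].

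**Lemma 3.** *Let $k\subset\mathbb R$ be a field closed under one of the four sets of operations. Consider a program using that set, with constants in $k$ and a single input $\epsilon$. If its outputs are defined and converge to $\lambda\in\mathbb R$ along a sequence $\epsilon\to0^+$, then $\lambda\in k$.*

*Proof.* Pass to a subsequence which follows one path. All our operations are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [5]. Thus all small $\epsilon>0$ follow this path, and the intermediate results are germs of definable functions.

We use the following facts from [6]. The field of these germs embeds in the field $\mathbb T$ of logarithmic-exponential series. The embedding preserves order, real constants, $\exp$ and restricted analytic functions. An element of $\mathbb T$ is a formal sum of monomials with real coefficients. It splits as $g_\infty+c+h$, with $g_\infty$ purely infinite, $c$ real and $h$ infinitesimal. The monomials are the exponentials of purely infinite series, and include $1/\epsilon$ and its iterated logarithms. An analytic function is evaluated at $c+h$ by its Taylor series at $c$.

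Call a monomial a *descendant* of $g$ if it occurs in $g$, or in $\log\mathfrak m$ for a descendant $\mathfrak m$ of $g$. Let $\mathbb T_k$ consist of those $g$ for which $g$ and the logarithms of all its descendants have their coefficients in $k$. It contains $k$ and $1/\epsilon$. It is closed under taking subseries and under $k$-linear combinations, including those infinite ones which exist in $\mathbb T$. Consequently its monomials form a group closed under rational powers. It follows that $\mathbb T_k$ is closed under products, and under substitution of an infinitesimal into a power series over $k$.

We check the other operations, as far as they belong to the given set. A nonzero $g\in\mathbb T_k$ can be written as $c\,\mathfrak m(1+h)$, with $c\in k$, with $\mathfrak m,h\in\mathbb T_k$, and with $h$ infinitesimal. Its reciprocal, and for $g>0$ its square root and logarithm, are found factor by factor and lie in $\mathbb T_k$. The same factorization in $\mathbb T_k+i\mathbb T_k$ handles complex roots, since the roots of $c\in k(i)$ then lie in $k(i)$. Next,

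$$\exp(g_\infty+c+h)=\exp(g_\infty)\,e^c\exp(h)\in\mathbb T_k.$$

For bounded $g=c+h$, the Taylor coefficients of $\sin$, $\cos$ and $\arctan$ at $c$ lie in $k$. For unbounded $g$ use $\arctan g=\pm2\arctan1-\arctan(1/g)$.

The output therefore lies in $\mathbb T_k$. Its finite limit is its constant coefficient, which belongs to $k$. □

From now on put

$$\beta(n)=2+\lfloor D^{1/n}\rfloor\qquad(n\ge1).$$

**Lemma 4.** *Fix a set of operations and $n\ge1$. There are a polynomial $q\in\mathbb Q[u_1,\dots,u_n]$ of degree $\beta(n)$, a rational $\rho\in(0,1/4]$, an open interval $A$ around $0$, and an analytic function $\mu\le0$ on $A$, with the following properties.*

(i) *For $a\in A$ and $\rho\le t\le2\rho$, the minimum of $p_a(u)=q(u)-au_1$ over $[-t,t]^n$ is $\mu(a)$.*

(ii) *Let $C\subset\mathbb R$ be finite, and let $k_a$ be the smallest field containing $C$ and $a$ which is closed under the operations. Then $\mu(a)\notin k_a$ for all but countably many $a\in A$.*

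*Proof.* Write $x,y,z$ for $u_1,u_2,u_3$. Take $q$ from Table 2, and add the squares of any unused variables.

| $D$ | $n$ | $q$ | $h(x)$ |
|---|---|---|---|
| 1 | $\ge1$ | $x^2/2-x^3/3$ | $x-x^2$ |
| 2 | $1$ | $x^2/2-x^4/4$ | $x-x^3$ |
| 2 | $\ge2$ | $x^2/2+(y^2-2x^2y)/4$ | $x-x^3$ |
| 4 | $1$ | $x^2/2-x^6/6$ | $x-x^5$ |
| 4 | $2$ | $x^2/2+(y^2-2x^3y)/6$ | $x-x^5$ |
| 4 | $\ge3$ | $(x^2+y^2+z^2)/2+xyz-x^2y$ | $2x-x/(1-x^2)^2$ |

Table 2.

Each $q$ has a nondegenerate minimum at the origin. Choose $\rho$ so that $q$ is strictly convex on $[-2\rho,2\rho]^n$. For small $|a|$, the polynomial $p_a$ has a critical point in $(-\rho,\rho)^n$ which depends analytically on $a$. Let $\mu(a)$ be its value there, and let $\xi(a)$ be the first coordinate of the point. This gives (i), with $\mu(a)\le p_a(0)=0$.

The equations for the critical point determine the other coordinates rationally in terms of $x$. In the last row, for instance, $y=x^2/(1-x^2)$ and $z=-xy$. We find

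$$h(\xi(a))=a,\qquad \mu'(a)=-\xi(a). \tag{7}$$

Let $H(t)$ be the numerator of $h(t)-a$. It is linear in $a$ with coprime coefficients, and hence irreducible over $\mathbb C(a)$. Its degree is 2, 3 or 5 according as $D$ is 1, 2 or 4.

When the degree is 5, there is an interval of values of $a$ for which $H$ has exactly three real roots, all roots being simple. For $h=x-x^5$ this holds near $a=0$. In the last row it holds for large $a>0$: there are two real roots near $-1$, two nonreal roots near $1$, and one large real root. The Galois group over $\mathbb R(a)$ thus contains a transposition and a 5-cycle. It is $S_5$, and the group over $\mathbb C(a)$ contains $A_5$.

Suppose that (ii) fails. Each element of $k_a$ is the value of one of countably many formulas in $a$ and the members of $C$. We may delete roots of zero. When $D=4$, we may also express all roots by $\exp,\log,\arctan,\sin,\cos$. Each formula is then analytic in $a$ on an open set containing the value in question. Some formula agrees with $\mu$ at uncountably many points of one interval, and hence throughout it.

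So $\mu$ lies in the top field of a tower

$$\mathbb C(a)=E_0\subset E_1\subset\dots\subset E_s$$

of fields of meromorphic functions on this interval, each closed under differentiation. By (7), $H$ has a root in $E_s$. If $D=1$ we may take $s=0$, and if $D=2$ each step has degree at most 2. Both conclusions contradict the degree of $H$.

If $D=4$, each step adjoins an element $\theta$ with $\theta'\in E_j$ or $\theta'/\theta\in E_j$. We use a classical argument from Liouville's theory [17]. Suppose that $\theta$ is algebraic over $E_j$, of degree $e$. Its conjugates satisfy the same differential equation. In the first case $e\theta-\operatorname{Tr}\theta$ is constant, so $\theta\in E_j$. In the second, $\theta^e/\operatorname{Norm}\theta$ is constant, so $\theta^e\in E_j$.

Each step is therefore purely transcendental or cyclic. It leaves the Galois group of $H$ unchanged, or replaces it by a normal subgroup with cyclic quotient. In either case the group still contains $A_5$. Hence $H$ is irreducible over $E_s$, a contradiction. □

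**Main theorem and its consequences.**

**Theorem 1.** *Fix one of the four sets of operations.*

(a) *A closed-form extension of order $\alpha$ for smooth objectives exists if and only if $\alpha\le\beta(n)$.*

(b) *For $n\ge2$, a closed-form extension of order $\alpha$ for analytic objectives exists if and only if $\alpha\le\beta(n-1)$. The limit holds already for homogeneous polynomials of degree $\beta(n-1)$, up to a translation.*

(c) *For $n=1$ and every $\alpha$, there is a rational closed-form extension of order $\alpha$ for analytic objectives.*

*Proof.*

*Existence in (a).* This is in essence the construction of [4]. Take $\alpha=\beta(n)$. Then $(\alpha-2)^n\le D$, so Lemma 1 computes $\min_{\mathbf Y}T$. This single candidate satisfies (4).

*Existence in (b) and (c).* Take $\alpha=\beta(n-1)$ if $n\ge2$, and any integer $\alpha\ge3$ if $n=1$. Lemma 1, applied to the $2n$ facets, computes the minimum of $T$ on the boundary $\partial\mathbf Y$. Let $V$ consist of this number and of the values $G(c)$ for all $G\in\Phi_{\alpha+1}$ whose denominators do not vanish at $c$. Choose $N$ large enough for these formulas.

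Let $f$ be analytic. Its critical points in $\mathbf X$ form a compact semianalytic set, which has finitely many connected components $Z_1,\dots,Z_l$ [3, §2]. By Sard's theorem, $f$ is constant on each. Fix a point $z_j\in Z_j$ for each $j$.

If $m=\min_{\mathbf Y}f$ is attained on $\partial\mathbf Y$, the first candidate is within $R/2$ of $m$. Otherwise $m$ is attained at an interior point, which lies in some $Z_j$. Since $f=m$ on $Z_j$, this connected set misses $\partial\mathbf Y$, and so lies inside $\mathbf Y$. In particular $|c-z_j|\le\epsilon$. Lemma 2 now gives a candidate

$$G(c)=f(z_j)+O(\epsilon^{\alpha+1})=m+O(\epsilon^{\alpha+1}).$$

There are finitely many $z_j$, so (4) holds.

*The limit in (b).* After a rational translation, assume that $0$ is interior to $\mathbf X$. Apply Lemma 4 in $n-1$ variables, with $C$ the set of constants of the program. Choose $a$ with $\mu(a)\notin k_a$. Put $d=\beta(n-1)$ and

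$$f(x,s)=s^d\,p_a(x/s),\qquad
\mathbf Y_\epsilon=[-\rho\epsilon,\rho\epsilon]^{n-1}\times[(1-2\rho)\epsilon,\epsilon]. \tag{8}$$

Then $f$ is a homogeneous polynomial and $\mathbf Y_\epsilon$ is a cube. For fixed $s$ in its last side, $\rho\epsilon/s$ lies in $[\rho,2\rho]$, so the minimum over $x$ is $s^d\mu(a)$. Since $\mu(a)\le0$,

$$\min_{\mathbf Y_\epsilon}f=\epsilon^d\mu(a). \tag{9}$$

Take an integer $M$, and replace each request for a derivative by the arithmetic which evaluates it. The lower bound, divided by $\epsilon^d$, is then the output of a program with input $\epsilon$ and constants in $k_a$. If the order exceeded $d$, this output would tend to $\mu(a)$, contrary to Lemma 3.

*The limit in (a).* Apply Lemma 4 in $n$ variables, choose $a$ as before, and put $d=\beta(n)$. Take pairwise disjoint closed cubes in $\mathbf X$ with rational centers $c_1,c_2,\dots$. Let $\chi_j$ be smooth, supported in the $j$th cube, and equal to 1 near $c_j$. For $0<\epsilon\le1$ put

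$$f_{j,\epsilon}(x)=\eta_j\,\chi_j(x)\,\epsilon^d p_a\big((x-c_j)/\epsilon\big),\qquad
\mathbf Y_{j,\epsilon}=c_j+[-\rho\epsilon,\rho\epsilon]^n.$$

The coefficients of $\epsilon^dp_a(\cdot/\epsilon)$ are bounded. We can thus choose a rational $\eta_j>0$ such that, for all $\epsilon$, the derivatives of $f_{j,\epsilon}$ of order at most $N+j$ are bounded by $2^{-j}$.

Fix $j$, and run the program on $f_{j,\epsilon}$ and $\mathbf Y_{j,\epsilon}$ with $M=1$. For small $\epsilon$, the answers to its requests are polynomials over $k_a$ in $\epsilon$ and the point requested. The true minimum is $\eta_j\epsilon^d\mu(a)$. By Lemma 3, the error of the lower bound, divided by $\epsilon^d$, stays away from zero as $\epsilon\to0$. Choose $\epsilon_j\le1/j$ so small that the error is at least $\epsilon_j^{d+1/j}$.

The function $f=\sum_jf_{j,\epsilon_j}$ is smooth, and $M=1$ is valid for it. On $\mathbf Y_{j,\epsilon_j}$ the program cannot distinguish $f$ from $f_{j,\epsilon_j}$. Hence (2) fails for $f$ whenever $\alpha>d$. □

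The barrier persists even for programs written for a single objective.

**Corollary 1.** *Let*

$$f(x,y,z,s,a)=\tfrac12s(x^2+y^2+z^2)+xyz-x^2y-as^2x\qquad\text{on }[-1,1]^5.$$

*No elementary program, whatever its real constants, computes an interval extension of this polynomial of order greater than 3.*

*Proof.* This is (8) for the last row of Table 2, with $a$ as a fifth variable. Given the program, choose $a\in A$ with $|a|<1$ and $\mu(a)\notin k_a$. On the cubes $\mathbf Y_\epsilon\times[a,a+2\rho\epsilon]$, the minimum divided by $\epsilon^3$ tends to $\mu(a)$. Apply Lemma 3. □

To measure the price of a higher order, we now allow loops. The text of the program remains finite.

**Theorem 2.**

(a) *For every $n$ and $\alpha$, a rational program with loops gives order $\alpha$ for smooth objectives, using $O(\log\log(1/\epsilon))$ operations on boxes of width $\epsilon\to0^+$.*

(b) *Let $n\ge2$. Suppose that a rational, quadratic or radical program with loops and rational constants has order $\alpha>\beta(n-1)$ for analytic objectives. Then there are a polynomial $f$ and $\kappa>0$ such that, for every small $\epsilon$, the program performs at least $\kappa\log\log(1/\epsilon)$ operations on some cube of width $\epsilon$.*

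*Proof.* (a) We may take $\alpha\ge3$ to be an integer. Renegar [15] showed that all roots of a polynomial of fixed degree, if they lie in the unit disc, can be approximated within $\eta$ by $O(\log\log(1/\eta))$ arithmetic operations and comparisons.

Let $\Delta$, of degree $e$, be one of the polynomials which Lemma 1(i) gives for $T$. One of the discs $|t-2j|<1$, $0\le j\le e$, contains no root of $\Delta$, and quantifier elimination finds such a $j$. The roots of $s^e\Delta(2j+1/s)$ lie in the unit disc. Approximate them within $\epsilon^{\alpha+1}$, transform the nonzero approximations back, and put their real parts into $V$. Since $\min_{\mathbf Y}T$ is bounded independently of $\mathbf Y$, one candidate is within $O(\epsilon^{\alpha+1})$ of it. Thus (4) holds. For $\epsilon=0$ or $\epsilon\ge1/16$, use the empty list.

(b) Use Lemma 4 in $n-1$ variables. The function $\mu$ is rational over $\mathbb Q$ in $a$ and $\xi$, and $\xi=-\mu'$. Hence $\mathbb Q(a,\mu)=\mathbb Q(a,\xi)$. By Hilbert's irreducibility theorem, there is a rational $a\in A$ for which $\mu(a)$ has degree 2, degree 3, or degree 5 with Galois group $S_5$, according as $D$ is 1, 2 or 4. So $\mu(a)$ is outside the closure of $\mathbb Q$ under the operations.

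Take $f$ and $\mathbf Y_\epsilon$ from (8), and an integer $M$. Fix a positive integer $j$ with $d+1/j<\alpha$. For all small $\epsilon$, the lower bound $y$ satisfies

$$|y-\epsilon^d\mu(a)|^j\le\epsilon^{dj+1}. \tag{10}$$

Consider a computation path of length $\tau$. Let $S$ be the set of $\epsilon\in(0,1)$ which follow it and satisfy (10), and suppose that $S$ is nonempty. By Lemma 3, $\inf S>0$.

The set $S$ is defined by an existential formula in $O(\tau)$ variables, whose polynomials have bounded degrees and bounded integer coefficients. Quantifier elimination describes $S$ by univariate integer polynomials whose coefficients have $2^{O(\tau)}$ bits [2, Theorem 14.16]. The number $\inf S$ is a positive root of a nonzero polynomial among these. Hence $\inf S\ge2^{-2^{O(\tau)}}$. Every small $\epsilon$ belongs to the set $S$ of its own path, and $w(\mathbf Y_\epsilon)=2\rho\epsilon$, so the assertion follows. □

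Thus the advice to raise the order at flat minimizers cannot be followed indefinitely in closed form when $n\ge2$. Its purpose can still be achieved. As in [10, Theorem 1], we assume that the upper bound in the midpoint test equals $f^*$.

**Theorem 3.** *For all positive integers $n$ and $L$ there is a rational closed-form extension with the following property. Let $f$ be smooth, with finitely many global minimizers, all interior to $\mathbf X$. Suppose that, for some $\kappa>0$,*

$$f(x)-f^*\ge\kappa\operatorname{dist}(x,\mathcal X^*)^L\qquad(x\in\mathbf X).$$

*Then, for small $\epsilon>0$, the midpoint test with upper bound $f^*$ rejects every box of width $\epsilon$ at distance at least $\epsilon^2$ from $\mathcal X^*$. In a grid of cubes of width $\epsilon$, at most $2^n$ cubes per minimizer survive.*

*Proof.* Use Algorithm 1 with $\alpha=2L+2$. As candidates take the numbers $G(c)+\epsilon^{2L+1}$, for all $G\in\Phi_{(L+1)\alpha}$ defined at $c$.

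If $\operatorname{dist}(c,\mathcal X^*)\ge\epsilon^{1/(L+1)}$, step 3 already gives

$$y\ge f^*+\kappa\epsilon^{L/(L+1)}-nM\epsilon>f^*.$$

Otherwise, Lemma 2 at the nearest minimizer gives a candidate

$$v=f^*+\epsilon^{2L+1}+O(\epsilon^{2L+2}).$$

For the boxes in question, $m\ge f^*+\kappa\epsilon^{2L}\ge v$. By (3), $y\ge v-3R$, which exceeds $f^*$ because $R=O(\epsilon^{2L+2})$.

Finally, for $\epsilon<1/2$, at most two grid intervals in each coordinate lie within $\epsilon^2$ of a given point. □

**Remarks.**

*Remark 1.* When $\alpha>\beta(n)$, the constant $K$ in Theorem 1(b) and (c) cannot be bounded in terms of $M$ alone. Indeed, with $0$ interior to $\mathbf X$ and $d=\beta(n)$, the polynomials $\epsilon^dp_a(x/\epsilon)$ have a common $M$, and Lemma 3 applies to them. In our construction, the width below which the high order takes effect depends on the critical points of $f$.

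*Remark 2.* The order 7 mentioned in [10, Remark 2] is attainable in closed form for analytic objectives of one variable, as is every higher order. It is not attainable for all smooth objectives.

*Remark 3.* The limit in Theorem 1(b) remains valid if the program is given all coefficients of the polynomial, since they lie in $k_a$. It therefore covers natural extensions, centered forms, and Taylor or Bernstein forms of fixed degree, combined with any bounded number of subdivisions or Newton steps.

*Remark 4.* The restriction on sine and cosine is used in Lemma 3. Without it a program could compute integer parts, and we claim no barrier for such programs.

## 4. Examples

We illustrate Lemma 2 with two exact calculations.

**Example 1.** $f(x)=x^2+x^3$, with $z=0$ and $f(z)=0$.

Write $G_r$ for the formula chosen from $\Phi_r$. In one variable, step (6) either leaves it unchanged or reads

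$$G_{r+1}=G_r-\frac{\big(G_r^{(r-1)}\big)^r}{r!\,\big(G_r^{(r)}\big)^{r-1}}.$$

Starting from $G_2=f$, we obtain

$$G_3=f-\frac{f'^2}{2f''}=x^3-\frac{9x^4}{4(1+3x)},\qquad G_4=-\frac{27}{4}x^4+O(x^5).$$

**Example 2.** $f(x,y)=(y-x^2)^2+x^6$, with $z=(0,0)$ and $f^*=0$.

The Hessian at $z$ has rank one, which is the kind of degeneracy for which [10] expects acceleration devices to be inefficient. The minor $f_{yy}$ gives

$$G_3=f-\frac{f_y^2}{2f_{yy}}=x^6.$$

The steps $r=3,4,5$ use the empty minor. The step $r=6$ uses $\partial_x^6G_6=720$, and gives $\delta=(x,0)$ and $G_7=0=f^*$.

## 5. Conclusions and future work

High order is provably harder to obtain in several variables, as Kearfott and Du suspected. For analytic objectives, closed forms reach every order in one variable, order 6 in two, order 4 in three, and order 3 thereafter. These limits do not force clusters at interior minimizers of bounded growth order.

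Our constructions bound the number of operations but do not make it small, and they ignore rounding. Three questions remain.

1. Step 4 can be carried out with Sturm sequences when $n=1$. Can a small certificate replace quantifier elimination for the extensions of order 6 in two variables and order 4 in three?
2. Can the minors in Lemma 2 be chosen reliably in floating-point arithmetic, without trying them all?
3. Does Theorem 2(b) remain true for elementary programs with loops?

## References

1. Bajaj, C.: The algebraic degree of geometric optimization problems. Discrete Comput. Geom. 3, 177–191 (1988).
2. Basu, S., Pollack, R., and Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd ed. Springer, Berlin (2006).
3. Bierstone, E. and Milman, P. D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS 67, 5–42 (1988).
4. Cornelius, H. and Lohner, R.: Computing the range of values of real functions with accuracy higher than second order. Computing 33, 331–347 (1984).
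5. van den Dries, L., Macintyre, A., and Marker, D.: The elementary theory of restricted analytic fields with exponentiation. Ann. of Math. 140, 183–205 (1994).
6. van den Dries, L., Macintyre, A., and Marker, D.: Logarithmic-exponential power series. J. London Math. Soc. 56, 417–434 (1997).
7. Du, K. and Kearfott, R. B.: The cluster problem in multivariate global optimization. J. Global Optim. 5, 253–265 (1994).
8. Hertling, P.: A lower bound for range enclosure in interval arithmetic. Theoret. Comput. Sci. 279, 83–95 (2002).
9. Hormann, K., Kania, L., and Yap, C.: Novel range functions via Taylor expansions and recursive Lagrange interpolation with application to real root isolation. Proc. ISSAC 2021, 193–200.
10. Kearfott, R. B. and Du, K.: The cluster problem in global optimization: the univariate case. Computing Suppl. 9, 117–127 (1993).
11. Kreinovich, V.: Range estimation is NP-hard for $\varepsilon^2$ accuracy and feasible for $\varepsilon^{2-\delta}$. Reliable Computing 8, 481–491 (2002).
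12. Leykin, A., Verschelde, J., and Zhao, A.: Newton's method with deflation for isolated singularities of polynomial systems. Theoret. Comput. Sci. 359, 111–122 (2006).
13. Marker, D.: Model Theory: An Introduction. Springer, New York (2002).
14. Neumaier, A.: Taylor forms – use and limits. Reliable Computing 9, 43–79 (2003).
15. Renegar, J.: On the worst-case arithmetic complexity of approximating zeros of polynomials. J. Complexity 3, 90–113 (1987).
16. Richardson, D., Salvy, B., Shackell, J., and van der Hoeven, J.: Asymptotic expansions of exp-log functions. Proc. ISSAC 1996, 309–313.
17. Ritt, J. F.: Integration in Finite Terms. Columbia University Press, New York (1948).
18. Wechsung, A., Schaber, S. D., and Barton, P. I.: The cluster problem revisited. J. Global Optim. 58, 429–438 (2014).
19. Zhang, B., Chen, T., Hormann, K., and Yap, C.: Bivariate range functions with superior convergence order. arXiv:2604.14400 (2026).
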